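# The second-order minimax constant for estimating a distribution function in sup-norm, with applications to adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The empirical distribution function is asymptotically minimax in sup-norm loss, and so are many smooth estimators. We determine the next term of the minimax risk, including its constant. Over shrinking Hölder neighbourhoods, of smoothness $t$ and radius $L$, of a positive density $p_0$, the normalised risk is
$$\sqrt{\pi/2}\,\log 2-(\kappa_t\Gamma_t(p_0)+o(1))(nL^2)^{-1/(4t+2)}.$$
The functional $\Gamma_t$ is explicit, and $\kappa_t\in(0,\infty)$ is the value of a decision problem in which the noise is a two-sided Bessel process. We also show that a single estimator attains this constant for all $t>0$, $L>0$ and $p_0$, while staying within $o(n^{-1/2})$ of the empirical distribution function for every sample.

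**Keywords** Distribution function · Second-order efficiency · Sup-norm · Sharp adaptation · Bessel process

**Mathematics Subject Classification** Primary: 62G05, 62C20; Secondary: 62G30, 60J65

## 1 Introduction

Let $F_n$ be the empirical distribution function of a sample of size $n$ from a continuous distribution function $F$. If $B$ is a Brownian bridge, then
$$\sqrt n\,E\|F_n-F\|_\infty\to\mu:=E\|B\|_\infty=\sqrt{\pi/2}\,\log2 .$$
Dvoretzky, Kiefer and Wolfowitz [6] proved that no estimator has smaller asymptotic maximum risk, and this remains true in much smaller models [14, 16]. Giné and Nickl [9] proved an exponential inequality for the distance between $F_n$ and the distribution function of a kernel density estimator. They used it to construct an estimator that is efficient for $F$ and rate adaptive for the density; see also [10]. They suggest that $F_n$ can in this sense be outperformed, and they cite higher-order efficiency among their motivations.

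Closeness to $F_n$ shows that smoothing does no harm to first order. It does not say which of the many efficient estimators is best for $F$ itself. Our first aim is to settle this question. Theorem 1 gives the exact second-order term of the local minimax risk, over all estimators and for every Hölder exponent.

Our second aim is adaptation. Theorem 2 provides one estimator that attains the exact second-order term without knowledge of the exponent, the radius or the centre of the neighbourhood. It needs no upper bound on the exponent.

For quadratic losses the second-order theory is classical. Read [17], Reiss [18] and Falk [7] showed that smoothing improves on $F_n$, and Golubev and Levit [11] found the exact second-order minimax constant. Their constant, like the one in the semiparametric problem of [4], comes from a linear filter and a Gaussian prior. We follow these two articles in working with neighbourhoods of a fixed centre. For sup-norm loss, the best invariant estimator is minimax over all continuous laws [22], but we know of no counterpart of the Golubev–Levit theorem.

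The mechanism in sup-norm is different. The benefit of smoothing is decided near the point where $|F_n-F|$ is largest, and there the noise looks like a two-sided Bessel process. Asmussen, Glynn and Pitman [1] used this picture to study the error in discretising a Brownian maximum. Here it leads to a nonlinear limit problem, and the main work is to show that an arbitrary estimator cannot beat the local rules of that problem.

We do this in two steps. A Pólya tree prior makes the empirical process close to a Brownian bridge that is independent of the data. Then the low frequencies of any estimator's correction to $F_n$ can be removed at no cost, in the way stationary gradient fields are approximated in homogenisation theory. The adaptive estimator rests on Robbins' compound decision principle [19]: the benefit of a local rule is an average over many blocks, and so it can be estimated.

The results have two limitations. We characterise $\kappa_t$ but do not evaluate it. The adaptive estimator is obtained by a diagonal argument and is not a practical procedure.

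## 2 Notation and the limit problem

For $t>0$ put $k=\lceil t\rceil-1$ and
$$[f]_t=\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{t-k}} .$$
Densities live on $[0,1]$. A *centre* is a strictly positive density $p_0$ with $[p_0]_{t'}<\infty$ for some $t'>t$. Its distribution function is $F_0$. We write $\|\cdot\|$ for the sup-norm, and $c,C$ for positive constants that may change from line to line.

Let $\tau$ be the point where $|B|$ is maximal, let $\sigma$ be the sign of $B(\tau)$, and let $w$ be the density of $\tau$ (see Lemma 6). For a density $p$ with distribution function $F$, set
$$\Gamma_t(p)=\int_0^1p(x)^{(t+1)/(2t+1)}\,w(F(x))\,dF(x).$$

Let $\tilde F_n$ be the polygon through $(0,0)$, the points $(X_{(i)},i/(n+1))$, and $(1,1)$. Then $\|\tilde F_n-F_n\|\le1/n$. Put $\alpha_n=\sqrt n(\tilde F_n-F)$. By [15] there is a coupling such that
$$\Pr\big(\|\alpha_n-B\circ F\|>C\log n/\sqrt n\big)\le n^{-2},\qquad E\|\alpha_n\|=\mu+O(\log n/\sqrt n).\tag{1}$$
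Every estimator has the form $\tilde F_n+s/\sqrt n$. We call $s$ its *correction* and
$$\mathsf G(s)=E\|\alpha_n\|-E\|\alpha_n+s\|$$
its *gain*.

We now define the limit problem. Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$. Let $z$ be uniform on $[0,1]$ and $\sigma$ a fair sign, the three being independent. Let $\mathcal X_r$ be $C[0,1]$ modulo polynomials of degree at most $r$. For a bounded map $d:\mathcal X_r\to C[0,1]$ and a signal $G$, the *payoff* is
$$\gamma(d,G)=E\min_{0\le x\le1}\Big\{R(x-z)-\sigma\,d\big(G-\sigma R(\cdot-z)\big)(x)\Big\}.$$
It is concave in $d$, and it is defined in the same way when $d$ is a Markov kernel.

For $S,A\ge1$ put
$$G_f=S^{t+1/2}\int_0^\cdot f,\qquad \mathcal A(S,A)=\{s:\|s\|\le A/\sqrt S,\ [s]_1\le A\sqrt S\}.$$
Here $S$ represents the number of bandwidths in the unit interval. A *rule* is a Lipschitz map $\mathcal X_{k+1}\to\mathcal A(S,A)$. Define
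$$\kappa(S,A)=\sqrt S\,\sup_{\text{rules }d}\ \inf_{[f]_t\le1}\gamma(d,G_f),\qquad \kappa_t=\sup_A\limsup_{S\to\infty}\kappa(S,A).\tag{2}$$

The payoff can also be written in terms of a Brownian motion $W$ on $[0,1]$. Put
$$g^\sigma(W,s)=\max\sigma W-\max\sigma(W+s),$$
$$\omega^\sigma(W)=2(\max\sigma W-\sigma W(0))(\max\sigma W-\sigma W(1)).$$
The time of the maximum of $W$ is arcsine distributed and splits the path into independent meanders [5]. A meander of length $\ell$ has density $\sqrt{\pi\ell/2}/R(\ell)$ with respect to the Bessel law [12]. So the increments of $-\sigma R(\cdot-z)$ have density $\omega^\sigma$ with respect to Wiener measure, and
$$\gamma(d,G)=\tfrac12\sum_{\sigma=\pm}E\big[\omega^\sigma(W)\,g^\sigma(W,d(G+W))\big].\tag{3}$$

We use Fan's minimax theorem [8] in the following form. If a function is continuous and convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then the minimum over the first commutes with the supremum over the second.

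## 3 The second-order minimax theorem

**Theorem 1** *Let $t,L>0$ and let $p_0$ be a centre. Suppose that $\delta_n\to0$ and $n^{t/(2t+1)}\delta_n\to\infty$. Let $\Sigma_n$ be the set of densities $p$ with $[p-p_0]_t\le L$ and $\|p-p_0\|\le\delta_n$. Then $0<\kappa_t<\infty$ and*
$$\inf_{\hat F}\sup_{p\in\Sigma_n}\sqrt n\,E_p\|\hat F-F\|=\mu-\big(\kappa_t\Gamma_t(p_0)+o(1)\big)(nL^2)^{-1/(4t+2)},$$
*where the infimum is over all estimators.*

The upper bound follows from Theorem 2. The lower bound requires four lemmas.

### 3.1 Least favourable perturbations

We first turn a least favourable prior for (2) into perturbations that can be placed side by side.

**Lemma 1** *Let $A\ge1$, $\varepsilon>0$ and $Q=2^{k+1}$. For all large $S$ there is a random function $v$ on $\mathbb R$, supported in $[0,Q]$, whose restrictions $v_i=v(i+\cdot)|_{[0,1]}$ are independent and which has the following properties.*

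*(a) If $v^{(1)},v^{(2)},\dots$ are values of $v$, possibly for different $S$, then $[\sum_jv^{(j)}(\cdot-jQ)]_t\le1+\varepsilon$.*

*(b) For each $i$ and each Markov kernel $d$ from $\mathcal X_0$ to $\mathcal A(S,A)$, we have $\sqrt S\,E\gamma(d,G_{v_i})\le\kappa_t+\varepsilon$.*

*Proof* Let $\mathcal K$ be the set of $f$ with $[f]_t\le1$ and $f(0)=\dots=f^{(k)}(0)=0$. It is compact in $C^k$, and integration embeds it homeomorphically in $\mathcal X_{k+1}$. We choose $\delta$ small, $M$ large, $\eta$ small and $S$ large, in this order.

(I) Cover $\mathcal K$ by finitely many open sets of $C^k$-diameter at most $\eta$. Take a Lipschitz partition of unity $(\rho_i)$ on $\mathcal X_{k+1}$ whose restriction to $\mathcal K$ is subordinate to this cover. Suppose that for each $i$ some rule $d_i$ had $\sqrt S\gamma\ge\kappa_t+\varepsilon/2$ on the closure of the $i$th set, and put
$$d(Y)=\sum_i\rho_i(S^{-t-1/2}Y)\,d_i(Y).$$
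Replacing $Y$ by the signal inside $\rho_i$ changes $\sqrt S\gamma$ by $O(AS^{-t-1/2})$. By concavity, $\kappa(S,A)\ge\kappa_t+\varepsilon/2-o(1)$, which is impossible for large $S$.

The minimax theorem therefore gives a prior on one of these closures under which $\sqrt S\,E\gamma(d,G_f)\le\kappa_t+\varepsilon/2$ for all rules. This bound extends to Borel maps $\mathcal X_{k+1}\to\mathcal A(S,A)$ by approximation in probability, and to kernels by Jensen's inequality. Let $f$ have this prior, and fix $f_*$ in its support.

(II) Let $\Pi$ be Lagrange interpolation at $k+2$ equally spaced points of $[0,1]$, including $0$. Let $\varpi_0$ be an independent polynomial of degree at most $k$, with independent coefficients uniform on $[-\eta,\eta]$. Define a polynomial $\varpi$ of degree at most $k$ by
$$\Pi\int_0^\cdot(f-f_*+\varpi)=\int_0^\cdot\varpi_0 .$$
Then $\|\varpi\|_{C^k}\le C\eta$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[\delta,1-\delta]$ and to $0$ off $[\delta/2,1-\delta/2]$. Put $u=\chi\,(f-f_*+\varpi)$.

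We claim that $u$ satisfies (b). Given $Y=G_f+W$ and an independent Brownian motion $W'$, set
$$Y_1=(1-\Pi)(Y-G_{f_*})+G_{\varpi_0}+\Pi W,\qquad dY_2=\chi\,dY_1+\sqrt{1-\chi^2}\,dW'.$$
Then $Y_2=G_u+\tilde W$, where $\tilde W$ is a Brownian motion with the same increments as $W$ on $[\delta,1-\delta]$.

As $\delta\to0$ we have $E|\omega^\sigma(\tilde W)-\omega^\sigma(W)|\to0$. Also $g^\sigma(\tilde W,s)=g^\sigma(W,s)$ for all $s\in\mathcal A(S,A)$, unless $\sigma W$ or $\sigma\tilde W$ comes within $2A/\sqrt S$ of its maximum outside $[\delta,1-\delta]$. So replacing $\tilde W$ by $W$ in $\omega^\sigma$ and in the first argument of $g^\sigma$ changes $\sqrt S\gamma$ by at most $\varepsilon/4$.

Finally, deleting $\Pi W$ from $Y_1$ changes the law of $Y_1$ given $(f,W)$ by $O(\|W\|S^{-t-1/2}/\eta)$ in total variation. After this deletion, $d(Y_2)$ is a kernel applied to the class of $Y$ in $\mathcal X_{k+1}$. The claim now follows from (I). Property (b) is preserved by changing the sign of $u$ and by adding a deterministic function.

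(III) Suppose that $t$ is not an integer. Extend functions in $\mathcal K$ to $\mathbb R$ by keeping the $k$th derivative constant on each side of $[0,1]$. Let $\varphi$ be a smooth probability density on $[-1,1]$, let $\varphi_\ell=\ell^{-1}\varphi(\cdot/\ell)$, and put
$$\mathcal Pf=\frac1M\sum_{j=M+1}^{2M}\varphi_{2^{-j}}*f .$$
Write $\theta=t-k<1$. An increment of $(f-\varphi_\ell*f)^{(k)}$ over distance $y$ is at most $y^\theta+Cy\ell^{\theta-1}$ if $y\le\ell$, and at most $C\ell^\theta$ otherwise. Summing over $j$ gives $[f-\mathcal Pf]_t\le1+C/M$. Hence
$$f-\mathcal Pf_*+\varpi=(f-\mathcal Pf)+\mathcal P(f-f_*)+\varpi$$
has seminorm at most $1+C/M+C_M\eta$ and $C^k$-norm at most $C(2^{-M\theta}+\eta)$ on $[0,1]$.

Let the $v_i$ be independent copies of $\chi\,(f-\mathcal Pf_*+\varpi)$, which is $u$ plus a deterministic function. Then (a) follows from Leibniz's rule, the smallness of the $C^k$-norm, and the fact that the supports are $\delta$ apart.

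(IV) Suppose that $t$ is an integer. Define signs $\varsigma_i$ by $\prod_{j=0}^{t-1}(1-x^{2^j})=\sum_{i=0}^{Q-1}\varsigma_ix^i$. Let $b$ be the $t$-fold primitive of $\sum_i\varsigma_if_*^{(t)}(\cdot-i)1_{[i,i+1]}$ that vanishes on $(-\infty,0]$. The moments of $b^{(t)}$ of order less than $t$ vanish, so $b$ is supported in $[0,Q]$.

Put $v=b+\sum_i\varsigma_iu_i(\cdot-i)$, with independent copies $u_i$ of $u$. On each unit interval $v^{(t)}$ has the form $\pm((1-\chi)f_*^{(t)}+\chi f^{(t)})+O_\delta(\eta)$. This gives (a). □

### 3.2 The prior and a decoupling lemma

Fix $L'<L$. Let $h$ be the power of two with $h\le n^{-1/(2t+1)}<2h$. The prior has two layers.

*First layer.* Given $m\in\mathbb N$, let $K\ge m$ be a large power of two. We call the dyadic intervals of length $H=Kh$ *blocks*, and arrange them in consecutive groups of $Q$. For a block $I$, let $x_I$ be the left end of its group, and put
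$$S_I=H\,(nL'^2/p_0(x_I))^{1/(2t+1)}\asymp K .$$
We take $K$ so large that Lemma 1 applies with $A=m$, $\varepsilon=1/m$ and $S=S_I$. Independently on each group, set $\Delta=L'H^tv((\cdot-x_I)/H)$. Let $p_1=(p_0+\Delta)/(1+\int\Delta)$.

Later $m$ will tend to infinity so slowly that $K\le\log n$ and $H^t=o(\delta_n)$.

*Second layer.* We call the dyadic intervals of length $h$ *cells*. Let $(\chi_i)$ be a smooth nonnegative partition of unity on $[0,1]$ such that $\chi_i$ is supported within $h/2$ of the $i$th cell, $\int\chi_i=h$, and $\|\chi_i^{(j)}\|\le C_jh^{-j}$. Put $q_i^0=\int\chi_ip_1$.

For a dyadic interval $J$ of length $2^lh$, $l\ge1$, let $\theta_J^0$ be the fraction of the $q^0$-mass of $J$ that lies in its left half. Independently for each $J$, set
$$\theta_J=\theta_J^0+\epsilon h^t2^{-l/50}\eta_J,$$
where $\eta_J$ is standard normal conditioned on $|\eta_J|\le2^{l/100}$. Let $(q_i)$ be the cell probabilities with splitting fractions $\theta_J$, and put
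$$p=\sum_iq_i\,\chi_ip_1/q_i^0 .\tag{4}$$
Since $q_i/q_i^0=1+O(\epsilon h^t)$, we have $[p-p_1]_t\le C\epsilon$. For small fixed $\epsilon$, the prior is therefore eventually supported in $\Sigma_n$. For the rest of this section, expectations include the prior.

Give each observation the label $i$ of its component in the mixture (4). Let $\mathcal D$ be the $\sigma$-field generated by $p_1$, the observations and their labels.

**Lemma 2** *There are a Brownian bridge $B$, independent of $\mathcal D$, and a $\mathcal D$-measurable piecewise linear bijection $\Psi$ of $[0,1]$, with $\Psi'/p_0\to1$ uniformly, for which the following holds. Let $\tau,\sigma$ refer to $B$, and put $x^*=\Psi^{-1}(\tau)$. With arguments taken modulo one and $|y|\le1/(2h)$, set*
$$R_n(y)=\frac{\|B\|-\sigma B(\Psi(x^*+hy))}{\sqrt h},\qquad Z_n(y)=\frac{\sigma(\alpha_n(x^*+hy)-\alpha_n(x^*))}{\sqrt h}.$$
*Then $(Z_n)$ is tight for locally uniform convergence, and*
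$$|Z_n(y)+R_n(y)|\le\Xi_n(1+|y|)^{1/8},\tag{5}$$
*where every moment of $\Xi_n$ is bounded in $n$.*

*Proof* We apply a dyadic quantile coupling, as in [15], to the posterior.

Let $N_i$ and $N_J$ count labels, and let $\hat\theta_J$ be the empirical splitting fraction. Let $\Psi$ and $\Psi^0$ be the polygonal distribution functions with cell masses $N_i/n$ and $q_i$. Outside a $\mathcal D$-measurable event of probability smaller than any power of $1/n$, we have $N_i/(nq_i^0)\to1$ uniformly. On that event we take $\Psi=F_0$ and any independent $B$. It has no effect on moments, and we disregard it.

Given $\mathcal D$, the variables
$$\xi_J=(\hat\theta_J-\theta_J)\sqrt{N_J/(\hat\theta_J(1-\hat\theta_J))}$$
are independent, and each has a positive density on an interval. Let $\zeta_J$ be the increasing transform of $\xi_J$ that is standard normal given $\mathcal D$.

Write $\rho=2^{l/100}$. Call $J$ *good* if the posterior support of $\xi_J$ contains $[-\rho,\rho]$ and the posterior mass outside this window is at most $e^{-c\rho^2}$. For large $l$ the first condition holds whenever $|\eta_J|\le\rho/2$ and $|\xi_J|\le\rho$. By the inequalities of Hoeffding and Markov, $J$ is good with probability at least $1-Ce^{-c\rho^2}$.

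On the window, the log-likelihood is $-\xi^2/2+O(\rho^3/\sqrt{N_J})$ up to an additive constant, and $N_J\asymp2^lh^{-2t}$. The log prior density varies there by $O(\rho^22^{-0.48l})$. So, for good $J$, the posterior density on the window is the normal density times $1+O(2^{-0.46l})$. The same relative error holds for both tails of the distribution function on a smaller window $[-c'\rho,c'\rho]$. Hence $|\xi_J-\zeta_J|\le C2^{-0.46l}$ if $J$ is good and $|\zeta_J|\le c'\rho/2$.

In all cases $|\xi_J|\le C2^{l/2}+C\sqrt{N_J}|\hat\theta_J-\theta_J^0|$. Together these bounds give
$$|\xi_J-\zeta_J|\le C2^{-2l/5}(\Theta_J+|\zeta_J|^{100}),\tag{6}$$
where $\Theta_J$ is $\mathcal D$-measurable and each of its moments is bounded uniformly in $J$ and $n$.

Let $\Lambda_J$ be the function supported in $J$ that equals $1$ at the midpoint, vanishes at the ends, and is affine in $\Psi$ on each half. Put $a_J=(N_J\hat\theta_J(1-\hat\theta_J)/n)^{1/2}$. Given $\mathcal D$, the sum $\sum_Ja_J\zeta_J\Lambda_J$ is Lévy's construction of a Brownian bridge at the times $\Psi(ih)$. Fill it in with independent bridges to obtain $B$.

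Exchanging true and empirical splitting fractions one level at a time gives
$$\sqrt n(\Psi-\Psi^0)=\sum_J\frac{nq_J}{N_J}\,a_J\xi_J\Lambda_J ,$$
where $q_J$ is the $q$-mass of $J$. By Bernstein's inequality, replacing $nq_J/N_J$ by $1$ makes a uniform error $O(\log^3n/\sqrt n)=o(\sqrt h)$ in every $L^q$.

Let $\Phi_i$ be the distribution function of the $i$th component of (4), and $\hat\Phi_i$ its empirical version. Define $\mathcal Ta=\sum_i(a(ih)-a(ih-h))\Phi_i$. If $a(0)=0$, then $\mathcal Ta(x)-a(x)$ depends only on the increments of $a$ within $2h$ of $x$, and is at most $C$ times their oscillation. We obtain
$$\alpha_n=\mathcal T\Big(B\circ\Psi+\sum_Je_J\Lambda_J\Big)+\beta_0+\beta_1,\qquad e_J=a_J(\xi_J-\zeta_J).\tag{7}$$
Here $\|\beta_1\|=o(\sqrt h)$ in every $L^q$, and $\beta_0=n^{-1/2}\sum_iN_i(\hat\Phi_i-\Phi_i)$ is $\mathcal D$-measurable.

For a cell $J$, where $l=0$, put $\Theta_J=h^{-1/2}\sup_J|\beta_0|$. This has bounded moments by the Dvoretzky–Kiefer–Wolfowitz inequality [6]. Define
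$$\Xi=\sup_J\frac{1+\Theta_J+(|J|^{-1/2}\operatorname{osc}_JB\circ\Psi)^{100}}{(2^l+\operatorname{dist}(J,x^*)/h)^{1/100}} .$$
To bound its moments we may assume, by Lemma 6(a), that $\tau$ is uniform and that the increments of $B$ from $\tau$ are those of an independent Bessel bridge. Then the numerator at the $j$th interval of level $l$ from $x^*$ has moments bounded uniformly in $j$, $l$ and $n$. Summing $q$th powers, $q>100$, shows that $\Xi$ has bounded moments.

By (6),
$$|e_J|\le C\sqrt h\,\Xi\,2^{l/10}(2^l+\operatorname{dist}(J,x^*)/h)^{1/100}.\tag{8}$$
The increment of $\Lambda_J$ over distance $h|y|$ is at most $C\min(1,2^{-l}|y|)$. Summing over levels in (7) gives (5).

Tightness also follows from (7). In the variable $y$, the first term divided by $\sqrt h$ is locally Lipschitz with tight constants. The second is locally a sum of boundedly many empirical processes, seen from a point whose density given $\mathcal D$ is bounded. □

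We record some consequences. Lemma 6(b) gives
$$\Pr\Big(\inf_{|y|\ge\ell}R_n(y)\le a\Big)\le Ca/\sqrt\ell .\tag{9}$$
Let $V_n=\sup_y(|Z_n+R_n|-R_n/2)$. If $V_n>u$ and $\Xi_n\le u^{1/10}$, then $R_n(y)\le2u^{1/10}(1+|y|)^{1/8}$ for some $y$ with $1+|y|>u^{7.2}$. Summing (9) over dyadic $\ell$ bounds the probability of this by $Cu^{-2.6}$. Thus
$$Z_n\le V_n-R_n/2,\qquad \sup_nEV_n^2<\infty.\tag{10}$$

Also, (5) gives $\|\alpha_n-B\circ\Psi\|\le C\Xi_nh^{3/8}$. By Lemma 6(b), with probability tending to one the extreme value of $\alpha_n$ has sign $\sigma$, even after a perturbation of size $O(\sqrt h)$. The opposite sign contributes $O(h^{2/3})$ to $E\|\alpha_n\|$, so
$$E\|\alpha_n\|=E\sigma\alpha_n(x^*)+\sqrt h\,(E\sup Z_n+o(1)).\tag{11}$$

### 3.3 Reduction to bounded corrections

**Lemma 3** *Let $s_n$ be the corrections of any estimators. Then $\mathsf G(s_n)\le C\sqrt h$. Moreover, let $\varepsilon>0$. Every subsequence has a further subsequence along which there are a constant $A$ and corrections $s_n'$ with*
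$$\|s_n'\|\le A\sqrt h,\qquad[s_n']_1\le A/\sqrt h,\qquad\mathsf G(s_n)\le\mathsf G(s_n')+\varepsilon\sqrt h.\tag{12}$$

*Proof* We may assume that the estimators take values in $[0,1]$ and that $\mathsf G(s_n)\ge0$. For a function $u$ on $\mathbb R$ write $u^\circ=u-\int_0^1u$. Put $u_n(y)=h^{-1/2}s_n(x^*+hy)$.

Given $\mathcal D$ and $x^*$, the sign $\sigma$ is fair. So $E[\sigma\int_0^1u_n]=0$, and (11) gives
$$h^{-1/2}\mathsf G(s_n)\le E\sup Z_n-EM_n+o(1),\qquad M_n=\operatorname{ess\,sup}(Z_n+\sigma u_n^\circ).\tag{13}$$
We have $M_n\ge\min_{[0,1]}Z_n$, and this minimum is bounded in $L^2$. This proves the first assertion.

(I) *A stationary limit.* By (13), $EM_n\le C$. Also $\sigma u_n^\circ-2R_n\le M_n+V_n$ almost everywhere. Since $\sigma$ is independent of $(u_n,R_n)$, it follows that
$$E\operatorname{ess\,sup}(|u_n^\circ|-2R_n)\le C.\tag{14}$$
In particular, the primitives of $u_n^\circ$ are locally Lipschitz with tight constants.

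Along a subsequence, these primitives and $(x^*,\sigma,R_n,Z_n,V_n)$ converge jointly in law. Denote the limits by the primitive of $u=u^\circ$ and $(x^*,\sigma,\sqrt{p_0(x^*)}R,Z,V)$. By Lemma 6(c), $R$ is a two-sided Bessel process independent of $(x^*,u)$.

The density of $x^*$ given $\mathcal D$ converges in $L^1$ to $w(F_0)p_0$. Shifts of $x^*$ of order $h$ are therefore negligible in total variation, and $u(\cdot+y)^\circ$ has the law of $u^\circ$ for every $y$.

Put
$$M(u)=\operatorname{ess\,sup}(Z+\sigma u^\circ),\qquad U_\lambda(u)=\operatorname{ess\,sup}(|u^\circ|-\lambda R).$$
An essential supremum is a supremum of averages over intervals, so it is lower semicontinuous under the present convergence. By (9) and (10), $E\sup Z_n\to E\sup Z$. Fatou's lemma gives
$$\limsup h^{-1/2}\mathsf G(s_n)\le E\sup Z-EM(u).\tag{15}$$
In the same way, (14) gives $EU_\lambda(u)<\infty$ for large $\lambda$. By Lemma 7 this holds for every $\lambda>0$.

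(II) *Removing the low frequencies.* With $\varphi_\ell$ as before, put $u_j=\varphi_{1/j}*u-\varphi_j*u$. By convexity,
$$U_\lambda(\varphi_\ell*u)\le\int\varphi_\ell(y)\,U_\lambda(u(\cdot-y))\,dy.\tag{16}$$
The right side is an average of identically distributed integrable variables. Hence $(U_\lambda(u_j))_j$ is uniformly integrable for each $\lambda$. For small $\lambda$, (10) gives
$$Z+\sigma u_j^\circ\le V+U_\lambda(u_j)-\lambda R.\tag{17}$$
So the positive parts of $M(u_j)$ are uniformly integrable, and large $|y|$ are negligible in probability, uniformly in $j$.

On a fixed compact set and for large $j$, the derivative of $\varphi_j*u$ is at most
$$Cj^{-1}\Big(U_1(u)+\sup_{|y|\le2j}R(y)\Big)=O_P(j^{-1/2}).$$
On the same set, $Z+\sigma(\varphi_{1/j}*u)^\circ\le M(u)+o(1)$ by continuity of $Z$. We conclude that $\limsup_jEM(u_j)\le EM(u)$.

(III) *Truncation.* Fix a large $j$, and let $\mathcal Mu=\varphi_{1/b}*((u_j\wedge b)\vee(-b))$. As $b\to\infty$, this converges locally uniformly to $u_j$. Truncation does not increase increments, so the truncated function has $U_\lambda$ at most $U_\lambda(u_j)+\sup_{[0,1]}|u_j^\circ|$. This bound is integrable. Arguing as in (16) and (17), we obtain $EM(\mathcal Mu)\le EM(u)+\varepsilon/2$ for suitable $j$ and $b$.

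The map $\mathcal M$ ignores additive constants, commutes with translations, and is continuous for locally uniform convergence of primitives. Its values are bounded and Lipschitz, with a deterministic constant $A$.

Define $s_n'(hy)=\sqrt h\,\mathcal M(h^{-1/2}s_n(h\,\cdot))(y)$. This is a function of the observations alone. Since $|\|\alpha_n\|-\|\alpha_n+s_n'\||\le A\sqrt h$, bounded convergence, (9) and (10) give
$$h^{-1/2}\mathsf G(s_n')\to E\sup Z-EM(\mathcal Mu).$$
Here the centring term again has mean zero. Comparison with (15) proves (12). □

### 3.4 Passage to the limit problem

For a block $I=[a,a+H]$ and a correction $s$, put
$$W_I(x)=\frac{\alpha_n(a+Hx)-\alpha_n(a)}{\sqrt{p_0(x_I)H}},\qquad s_I(x)=\frac{s(a+Hx)}{\sqrt{p_0(x_I)H}},\qquad0\le x\le1.$$

**Lemma 4** *Fix $m$. As $n\to\infty$, uniformly over blocks and over corrections with $s_I\in\mathcal A(S_I,m/2)$,*
$$\tfrac12\sqrt{S_I}\sum_{\sigma=\pm}E\big[\omega^\sigma(W_I)g^\sigma(W_I,s_I)\big]\le\kappa_t+1/m+o(1).$$

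*Proof* Condition on all the $\eta_J$ and on the first layer outside $I$. Let $p^v$ be the density obtained when the function used on $I$ is $v$. It ranges over a compact subset of $C[0,1]$. We claim that
$$p^v-p^0=L'H^tv((\cdot-a)/H)1_I+r,\qquad n\|r\|_2^2\to0,\tag{18}$$
uniformly. Indeed, $p/p_1$ and the normalising constant of $p_1$ are both $1+O(h^t)$, and changing $v$ changes the latter by $O(h^{t+1})$. It changes $\theta_J^0$ only if $J$ is within $h$ of $I$, and then by $O(h^{t+1}/|J|)$. So it changes $p/p_1$ by $O(h^{2t+1/2})$ in $L^2$. This proves (18).

Take any sequence of blocks, conditioning values and corrections. Define $Y_n$ like $W_I$, but centred at $p^0$. Under $p^0$, pass to a subsequence along which $S_I\to S$ and $(Y_n,s_I)$ converges in law to $(Y,s)$. Then $Y$ is a Brownian motion. Let $d$ be the conditional law of $s$ given $Y$.

Suppose that $v_n\to v$. By (18), the log-likelihood ratio of $p^{v_n}$ to $p^0$ converges, jointly with $(Y_n,s_I)$, to $\int G_v'\,dY-\frac12\int(G_v')^2$. Le Cam's third lemma [20] shows that under $p^{v_n}$ the pair $(W_I,s_I)$ converges in law to $(W,d(G_v+W))$. The weights $\omega^\sigma(W_I)$ are bounded in $L^2$.

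By (3), the payoffs therefore converge to $\gamma(d,G_v)$, uniformly in $v$. This limit is continuous in $(S,v)$, and eventually $d$ takes values in $\mathcal A(S_I,m)$. Lemma 1(b) completes the proof. □

*Proof of Theorem 1* Let $m=m(n)\to\infty$ so slowly that the error in Lemma 4 still tends to zero. By (1) and Lemma 3, it suffices to bound the gain of corrections $s$ that satisfy the first two conditions of (12).

Let $g_I^\sigma=\max_I\sigma\alpha_n-\max_I\sigma(\alpha_n+s)$, so that $|g_I^\sigma|\le A\sqrt h$. Let $I^*$ be the block containing $x^*$. Since $K\to\infty$, (9) and (10) show that $\|\alpha_n\|=\max_{I^*}\sigma\alpha_n$ with probability tending to one. Hence
$$\mathsf G(s)\le Eg_{I^*}^\sigma+o(\sqrt h).$$

In (7), delete $\beta_1$ and all terms with $J$ strictly containing $I$. Define $\tilde g_I^\sigma$ from the resulting process, taking the maxima over $I$ with a length $2h$ removed at each end. Then $\tilde g_I^\sigma$ depends only on $\mathcal D$ and the increments of $B$ over $\Psi(I)$.

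We claim that $g_I^\sigma-\tilde g_I^\sigma=o_P(\sqrt h)$, both for $(I^*,\sigma)$ and uniformly for deterministic blocks and signs. The bounds (5) and (8) hold with a deterministic point in place of $x^*$, by the same proof. So in both cases the following statements hold with probability tending to one.

- Both processes differ from $B\circ\Psi$ by functions whose oscillation on $I$ is at most $K^{1/7}\sqrt h$.
- The points of $I$ where $\sigma B\circ\Psi$ is within $K^{1/6}\sqrt h$ of its maximum over $I$ lie in an interval of length $K^{1/2}h$, more than $2h$ from the ends of $I$.

For $I^*$ the second statement follows from (9). For deterministic $I$ it follows from the same Bessel estimate, because $\omega^\sigma>0$ almost surely. All the maxima are attained in this short interval. There, by (8), the deleted terms oscillate by $O_P(K^{1/2-7/8}\sqrt h)+o_P(\sqrt h)$. The claim follows.

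Apply Lemma 6(d) to $\tilde g_I^\sigma$, conditionally on $\mathcal D$, and then return to $g_I^\sigma$. The rescaled increments of $B$ over $\Psi(I)$ differ from $W_I$ by $o_P(1)$, and $w(\Psi)\Psi'\to w(F_0)p_0$ in $L^1$. We obtain
$$\mathsf G(s)\le\sum_I\Pr(\tau\in F_0(I))\sqrt{p_0(x_I)H}\ \tfrac12\sum_\sigma E\big[\omega^\sigma(W_I)g^\sigma(W_I,s_I)\big]+o(\sqrt h).$$
Now
$$\sqrt{p_0(x_I)H/S_I}=p_0(x_I)^{(t+1)/(2t+1)}(nL'^2)^{-1/(4t+2)}.$$
So Lemma 4 gives $\mathsf G(s)\le(\kappa_t\Gamma_t(p_0)+o(1))(nL'^2)^{-1/(4t+2)}$. The maximum risk is at least the Bayes risk, and letting $L'\uparrow L$ proves the lower bound.

It remains to show that $0<\kappa_t<\infty$. The proof of Theorem 2 achieves every constant below $\kappa_t$. The bound $\mathsf G\le C\sqrt h$ in Lemma 3 holds also without the first layer of the prior. Hence $\kappa_t<\infty$.

For positivity, stretch $[0,1]$ to $[0,S]$ by Brownian scaling. Take a smooth $\phi$, supported in $[-1,1]$, that annihilates polynomials of degree at most $k+1$ and has $\int\phi(x)\sqrt{|x|}\,dx>0$. Let $s$ be $\phi_\eta*Y$, truncated at $\pm1$, mollified at a much finer scale, and continued as a constant near the ends.

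The signal contributes $O(\eta^{t+1})$ to $\phi_\eta*Y$, and $ER(x)$ is proportional to $\sqrt{|x|}$. So for small $\eta$ we have $E[-\sigma s(z)]\ge c\sqrt\eta$ away from the ends, uniformly in the signal. The payoff of $\theta s$ is at least
$$\theta E[-\sigma s(z)]-E\sup_x\{\theta\min(2,C|x|)-R(x)\}.$$
The last expectation is $o(\theta)$ as $\theta\to0$, so $\kappa_t>0$. □

*Remark 1 (Deficiency of $F_n$)* To match the minimax risk at sample size $n$, the empirical distribution function needs
$$(2\kappa_t\Gamma_t(p_0)/\mu+o(1))\,n\,(nL^2)^{-1/(4t+2)}$$
additional observations. For $t=2$ this is of order $n^{9/10}$. The corresponding order for quadratic loss is $n^{4/5}$.

## 4 Sharp adaptive estimation of the distribution function

We need a statistic whose mean is below the payoff of a rule for every signal, and is nearly as large as the minimum payoff on a given compact set. For bounded $\psi$ write $\bar\psi(G)=E\psi(G+W)$.

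**Lemma 5** *Let $\phi$ be bounded and continuous on $\mathcal X_r$, with $\phi>a$ on a compact set $\mathcal K$. Then there is a bounded Lipschitz $\psi$ such that $\sup_{\mathcal X_r}(\bar\psi-\phi)<0$ and $\bar\psi\ge a$ on $\mathcal K$.*

*Proof* The functions whose bound and Lipschitz constant are at most $M$ form a convex set that is compact and metrisable for pointwise convergence. By the minimax theorem, the maximum of $\min_{\mathcal K}\bar\psi-\sup(\bar\psi-\phi)$ over this set equals
$$\inf_{\nu,\nu'}\Big\{M\,d_{BL}(\nu*\mathbb W,\nu'*\mathbb W)+\int\phi\,d\nu'\Big\}.$$
Here $\nu$ and $\nu'$ are probability measures on $\mathcal K$ and $\mathcal X_r$, $\mathbb W$ is Wiener measure, and $d_{BL}$ is the bounded Lipschitz metric.

Suppose that this quantity is at most $a$ for every $M$, and take near-minimisers $\nu_M,\nu_M'$. Along a subsequence, $\nu_M\to\nu$ and $\nu_M'*\mathbb W\to\nu*\mathbb W$. Then $(\nu_M')$ is tight. The characteristic functional of $\mathbb W$ has no zeros, so $\nu_M'\to\nu$. This gives $\int\phi\,d\nu\le a$, a contradiction.

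Hence the maximum exceeds $a$ for some $M$. Adding a constant to the maximiser gives $\psi$. □

Let $r\ge1$. Call a pair of bounded Lipschitz maps $d:\mathcal X_r\to C[0,1]$ and $\psi:\mathcal X_r\to\mathbb R$ *admissible* if
$$\sup_G\big\{\bar\psi(G)-\gamma(d,G)+30\|d\|^2\big\}<0,\qquad\|d\|=\sup_Y\|d(Y)\|.\tag{19}$$
Uniform convergence on balls of $C^1[0,1]$ defines a separable metrisable topology on the functions $\bar\psi$. Fix a list $(d_i,\psi_i)_{i\ge1}$ of admissible pairs that, for each $r$, is dense in this sense.

We first define an estimator for each fixed $m$. Divide $[0,1]$ into $m$ equal pieces. A *candidate* for a piece is a pair $u=(i,H)$ with
$$i\le m,\qquad1/(mH)\in\mathbb N,\qquad n^{-1+1/m}\le H\le n^{-1/m}.$$
It divides the piece into blocks $I=[a,a+H)$. Let $\hat\pi_I$ be the increment of $\tilde F_n$ over $I$. Choose functions $0\le w_n\le2$ with $[w_n]_1\le\log n$ and $w_n\to w$ in $L^1$. Put
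$$Y_I(x)=\sqrt{n/\hat\pi_I}\,\big(\tilde F_n(a+Hx)-\tilde F_n(a)\big).$$
The correction and the score of the candidate are
$$s_u(a+Hx)=\sqrt{\hat\pi_I}\,d_i(Y_I)(x),\qquad\hat T_u=\sum_Iw_n(\tilde F_n(a))\,\hat\pi_I^{3/2}\,\psi_i(Y_I).$$
We add a null candidate, whose correction is zero.

We combine the candidates by exponential weights. They are chosen to be stable under small changes of the scores, as in the exponential mechanism of [13]. Let
$$\rho_n(y)=\begin{cases}y,&y\ge1/\log n,\\ (\log n)^{-1}\exp\{(y-1/\log n)\log^3n\},&y<1/\log n.\end{cases}$$
Give $u$ the modified score $\sqrt H\rho_n(\hat T_u/\sqrt H)$, and give the null candidate the modified score $1/n$. On each piece, let the weights $\hat\lambda_u$ sum to one and be proportional to the modified scores raised to the power $\log^2n$. The correction is $\sum_u\hat\lambda_us_u$, truncated at $\pm1/\log n$.

Finally, $\hat F_n$ is this estimator with $m=m(n)\to\infty$ sufficiently slowly, as specified in the proof. If the sample has ties or a point outside $(0,1)$, we set $\hat F_n=F_n$.

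**Theorem 2** *For every sample, $\sqrt n\|\hat F_n-F_n\|\le1/\log n+1/\sqrt n$. For all $t,L,b>0$ and every centre $p_0$,*
$$\sqrt n\,E_p\|\hat F_n-F\|\le\mu-\big(\kappa_t\Gamma_t(p)-o(1)\big)(nL^2)^{-1/(4t+2)},$$
*uniformly over densities $p\ge b$ with $[p-p_0]_t\le L$.*

*Proof* The first assertion holds by construction. In (I)–(III) we fix $m$, and all bounds are uniform over
$$\mathcal C_m=\{p:1/m\le p\le m,\ [p]_{1/m}\le m\}.$$

(I) *The scores concentrate.* Use the coupling (1). Let $\pi_I$ be the probability of $I$, put $G_I(x)=\sqrt{n/\pi_I}(F(a+Hx)-F(a))$, and let $B_I$ be the Brownian rescaling of $B$ over $F(I)$.

The distance from $G_I$ to the affine functions is $O(\sqrt{nH}\,H^{1/m})$. The rescaled time change $F$ on $I$ is within $O(H^{1/m})$ of the identity. Outside an event of probability $O(n^{-2})$, we also have $\hat\pi_I/\pi_I=1+O(\log n/\sqrt{nH})$ for all candidates and blocks. With the modulus of continuity of $B$, these facts give
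$$Y_I=G_I+B_I+O(n^{-c})\quad\text{in }\mathcal X_1.\tag{20}$$

As elements of $\mathcal X_1$, the $B_I$ are independent copies of $W$. By Hoeffding's inequality, outside an event of probability $O(n^{-2})$ all candidates satisfy
$$|\hat T_u-T_u|\le n^{-c}\sqrt H,\qquad T_u=\sum_Iw_n(F(a))\,\pi_I^{3/2}\,\bar\psi_i(G_I).\tag{21}$$

(II) *A deterministic choice.* Use the candidate $u_j$ on the $j$th piece, and call the resulting correction $s$. For the null candidate put $T_u=H_u=0$. We claim that, for some $\varepsilon_m>0$ and all large $n$,
$$\mathsf G(s)\ge\sum_j\Big(T_{u_j}+\varepsilon_m\sqrt{H_{u_j}}\Big).\tag{22}$$

Let $H^*=\max_jH_{u_j}$. Outside the exceptional event, $\|s\|\le C\sqrt{H^*}$. So events of probability $o(1)$ contribute $o(\sqrt{H^*})$ to the gain. By Lemma 6(b), in computing $\|\alpha_n+s\|$ we need only consider the sign $\sigma$ and a shrinking neighbourhood of $F^{-1}(\tau)$ that lies in one piece.

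Let $I$ be the block containing $F^{-1}(\tau)$, and let $d$ be the map used there. On the neighbourhood, $|s|\le2\|d\|\sqrt{\pi_I}$. By (20),
$$\|\alpha_n\|-\|\alpha_n+s\|\ge\sqrt{\pi_I}\,\big\{g^\sigma(B_I,d(G_I+B_I))-3\|d\|1_{\mathcal E}\big\}-o(\sqrt{H^*}).$$
Here $\mathcal E$ is the event that $\sigma B\circ F$ comes within $3\|d\|\sqrt{\pi_I}$ of its maximum at a point of the neighbourhood outside $I$.

By Lemma 6(c) we may compute expectations with the Bessel process. Under that law, (24) gives $3\|d\|\Pr(\mathcal E)\le36\sqrt{2/\pi}\,\|d\|^2\le30\|d\|^2$. Hence
$$\mathsf G(s)\ge\sum_I\Pr(\tau\in F(I))\sqrt{\pi_I}\,\big\{\gamma(d,G_I)-30\|d\|^2\big\}-o(\sqrt{H^*}).$$
Now (22) follows from the strict inequality in (19), the positivity of $w$ on $(0,1)$, and $\|w_n-w\|_1\to0$.

(III) *The weights.* Define $\lambda_u$ like $\hat\lambda_u$, with $T_u$ in place of $\hat T_u$. The function $\log\rho_n$ has Lipschitz constant at most $\log^3n$, so (21) gives $\hat\lambda_u/\lambda_u\to1$ uniformly. Replacing $\hat\lambda_u$ by $\lambda_u$ therefore changes the correction by $o(\sum\lambda_u\sqrt{H_u})$. The margin in (22) absorbs this error. The truncation is inactive outside the exceptional event.

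By concavity of $\mathsf G$, the gain is at least $\sum_j\sum_u\lambda_uT_u-O(n^{-2})$. On each piece, the candidates whose modified score is less than $1-4/\log n$ times the largest have total weight $O(n^{-2})$. For every other candidate, $T_u$ is at least its modified score minus $1/n$.

Let $T_j^*$ be the largest $T_u$ on the $j$th piece among those with $T_u\ge\sqrt{H_u}/\log n$, the null candidate included. We conclude that, for $n\ge n_m$ and all $p\in\mathcal C_m$,
$$\mathsf G\ge(1-1/m)\sum_jT_j^*-2m/n.\tag{23}$$
Choose $m(n)\to\infty$ with $n\ge n_{m(n)}$ and $m(n)\le\log\log n$ for large $n$. This choice does not involve $t$, $L$, $b$ or $p_0$.

(IV) *A good candidate exists.* The densities in the theorem eventually belong to $\mathcal C_{m(n)}$. Fix $0<\kappa'<\kappa_t$. By (2), there are $S$, $A$ and a rule $d$ such that
$$\gamma(d,G)-30\|d\|^2>\kappa'/\sqrt S\quad\text{on }\mathcal K=\{G_f:[f]_t\le1\}.$$
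The set $\mathcal K$ is compact in $\mathcal X_{k+1}$. Translating $d$ gives the same inequality on $\mathcal K+\beta x^{k+2}$, for each real $\beta$.

By Lemma 5 and density, some listed pair has $\bar\psi_i>\kappa'/\sqrt S$ on a neighbourhood of $\mathcal K+\beta x^{k+2}$. By compactness, finitely many pairs suffice for all $\beta$ in a bounded interval.

On the $j$th piece pick a point $x_j$, and take $H\sim S(p(x_j)/(nL^2))^{1/(2t+1)}$. In $\mathcal X_{k+1}$, the part of $G_I$ that comes from $p-p_0$ is within $o(1)$ of $\mathcal K$. The part that comes from $p_0$ is $\beta_jx^{k+2}+o(1)$, where the $\beta_j$ are bounded and vanish unless $t$ is an integer.

The threshold in the definition of $T_j^*$ costs at most $Cm\,n^{-1/(4t+2)}/\log n$ in total. Therefore
$$\sum_jT_j^*\ge\frac{\kappa'}{\sqrt S}\sum_Iw_n(F(a))\,\pi_I^{3/2}-o(n^{-1/(4t+2)})=(\kappa'\Gamma_t(p)-o(1))(nL^2)^{-1/(4t+2)}.$$
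Together with (23) and (1), this proves the theorem. □

*Remark 2 (First-order efficiency)* By the first assertion of Theorem 2, $\hat F_n$ satisfies the same functional central limit theorem as $F_n$, uniformly over all laws on $\mathbb R$. The estimator of [9] has this property too. Replacing $\hat F_n$ by its running supremum and truncating to $[0,1]$ makes it monotone without increasing the loss.

*Remark 3 (Estimating the density as well)* For a given Hölder class, second-order efficiency is compatible with the optimal sup-norm rate for the density. Let $r_n=C(\log n/n)^{t/(2t+1)}$. Let $\bar p$ be a bounded estimator with $\Pr(\|\bar p-p\|>r_n)\le n^{-2}$, for instance a truncated piecewise polynomial projection, and let $\bar F$ be its primitive. Put
$$\check F(x)=\bar F(x)+\inf_y\{\hat F_n(y)-\bar F(y)+r_n|x-y|\}.$$
Infimal convolution is a sup-norm contraction that fixes $r_n$-Lipschitz functions. So when $\|\bar p-p\|\le r_n$, we have both $\|\check F-F\|\le\|\hat F_n-F\|$ and $\|\check F'-p\|\le2r_n$. This last step is not adaptive.

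## 5 Appendix: The Brownian bridge near its maximum

Let $e(x)=\|B\|-\sigma B(\tau+x)$, with the argument taken modulo one. Let $\mathbf e$ be the modulus of a three-dimensional Brownian bridge, extended periodically. A three-dimensional Brownian motion at distance $r$ from the origin hits the ball of radius $y<r$ with probability $y/r$. Hence
$$\Pr\Big(\inf_{x\ge\ell}R(x)\le y\Big)\le y\,E[1/R(\ell)]=y\sqrt{2/(\pi\ell)}.\tag{24}$$

**Lemma 6** *(a) The sign $\sigma$ is fair and independent of $(\tau,e)$. The law of $(\tau,e)$ has density at most $2$ with respect to that of $(U,\mathbf e)$, where $U$ is uniform and independent of $\mathbf e$. For $0<u<1$,*
$$w(u)=2\Pr(2\mathbf e(u)>\|\mathbf e\|)>0.$$

*(b) We have $\Pr(\inf_{\ell\le|x|\le1/2}e(x)\le y)\le Cy/\sqrt\ell$ and $\Pr(|\max B+\min B|\le y)\le Cy$.*

*(c) As $\varepsilon\to0$, the total variation distance between the laws of $(\tau,e|_{[-\varepsilon,\varepsilon]})$ and $(\tau,R|_{[-\varepsilon,\varepsilon]})$, with $R$ independent of $\tau$, tends to zero.*

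*(d) Partition $[0,1]$ into intervals $I$. Let $B_I$ be the rescaled increment process of $B$ over $I$, and let $I(\tau)$ be the interval containing $\tau$. As the mesh tends to zero, uniformly over measurable functionals with $|\Phi_{I,\sigma}|\le1$,*
$$E\Phi_{I(\tau),\sigma}(B_{I(\tau)})=\sum_I\Pr(\tau\in I)\,\tfrac12\sum_{\sigma=\pm}E\big[\omega^\sigma(B_I)\Phi_{I,\sigma}(B_I)\big]+o(1).$$

*Proof* Independence of $\sigma$ follows from the symmetry $B\mapsto-B$. By the theorem of Vervaat and Biane [2, 21], the time of the maximum of $B$ and the path seen downwards from it are jointly distributed as $(U,\mathbf e)$. The event $\sigma=+1$ corresponds to $2\mathbf e(1-U)>\|\mathbf e\|$. So the density in (a) is twice the indicator of this event. The formula for $w$ follows by time reversal.

On each of $[0,1/2]$ and $[-1/2,0]$, the law of $\mathbf e$ has bounded density with respect to that of $R$. So (24) gives the first bound in (b). The second follows from the classical joint law of $\max B$ and $\min B$ [3, Sect. 11], whose density is bounded and has Gaussian decay.

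On $[-\varepsilon,\varepsilon]$, the density of $\mathbf e$ with respect to $R$ tends to one. The germ $\sigma$-field at zero is trivial. By reverse martingale convergence, the conditional expectation of the density in (a), given $U$ and $\mathbf e|_{[-\varepsilon,\varepsilon]}$, tends to $w(U)$ in $L^1$. This proves (c).

For (d), use (c) and replace $w$ by its averages over the intervals. Given $I(\tau)$ and $\sigma$, the path $B_{I(\tau)}$ then has density $\omega^\sigma$ with respect to Wiener measure. The unconditional density of $B_I$ with respect to Wiener measure tends to one boundedly. □

**Lemma 7** *Let $u$ be a locally bounded measurable process independent of $R$. For every $\lambda>0$,*
$$E\operatorname{ess\,sup}(|u|-\lambda R/2)\le C\,E\operatorname{ess\,sup}(|u|-\lambda R),$$
*where $C$ is an absolute constant.*

*Proof* Condition on $u$. Both essential suprema are nonnegative. They become ordinary suprema if $|u|$ is replaced by its essential upper envelope. They can then be taken over a countable set on which the graph of that envelope is dense.

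We integrate over levels and treat the two half-lines separately. It is then enough to show that, for finitely many times $x>0$ and numbers $b_x>0$,
$$\Pr(\exists x:R(x)<2b_x)\le C\Pr(\exists x:R(x)<b_x).$$
If some $b_x^2\ge x$, the probability on the right is bounded below, and there is nothing to prove. Otherwise write $R=|\mathbf W|$ with $\mathbf W$ a three-dimensional Brownian motion, and let $\mathcal E=\{\exists x:R(x-b_x^2)\le4b_x\}$.

Condition on $x$ being the last time with $R(x)<2b_x$, and on the path from $x$ onwards. Then $\mathbf W(x-b_x^2)$ is normal, with mean of length at most $2b_x$ and covariance at most $b_x^2$ times the identity. So $\mathcal E$ has conditional probability at least $1/4$.

Next, stop at the first time $x-b_x^2$ at which $\mathcal E$ is realised. By the Markov property, $R(x)<b_x$ with conditional probability at least an absolute constant $c>0$. The two bounds give the inequality with $C=4/c$. □
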